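\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\TM}{T_{\rm MM}}
\newcommand{\TP}{T_{\rm PDMM}}

\title{A short proof of the linear convergence and complexity of\\
a primal-dual majorization-minimization method\\ for linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract.}
We give an elementary proof of the global linear convergence and the iteration complexity of the primal-dual majorization-minimization method of Liu, Dai and Huang. Linear convergence follows from one algebraic identity, without Hessians, majorization inequalities or cocoercivity. The complexity follows because the outer iterates lie on the central paths of nearby linear programs with the same optimal basis. Under the hypotheses of the original analysis, the argument improves the total iteration bound from $O(\ln^2(1/\epsilon))$ to $O(\ln(1/\epsilon))$. If the barrier parameter is reduced by a fixed factor, the number of iterations per subproblem is bounded.}

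\section{Introduction}

Let $A\in\R^{m\times n}$ have rank $m$, and let $b\in\R^m$ and $c\in\R^n$. We study the linear program
\begin{equation}\label{D}
\min_y\ -b^Ty\quad\text{s.t.}\quad A^Ty\le c,
\end{equation}
whose multipliers solve the standard-form problem
\begin{equation}\label{P}
\min_x\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0 .
\end{equation}
Simplex and interior-point methods solve linear systems whose matrices change at each iteration. Liu, Dai and Huang \cite{LDH} proposed a method that needs only the fixed matrix $AA^T$. It applies majorization-minimization (MM) steps to a smooth barrier augmented Lagrangian (SBAL), updates the multipliers, and reduces the barrier parameter.

Their main result concerns problems with a nondegenerate optimal basis, and has two parts. First, the MM steps converge linearly from any starting point \cite[Theorem 5.5]{LDH}. Second, for a sufficiently small penalty parameter, the numbers of steps for one subproblem and for the whole method at tolerance $\epsilon$ are
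\begin{equation}\label{old}
\TM=O\Big(\beta_A\ln\frac1\epsilon\Big),\qquad
\TP=O\Big(\beta_A\ln^2\frac1\epsilon\Big),\qquad
\beta_A=\bigg(\ln\sqrt{\frac{\kappa_A+1}{\kappa_A-1}}\bigg)^{-1},
\end{equation}
where $\kappa_A$ is the condition number of $AA^T$ \cite[Theorem 5.6]{LDH}.

\subsection{Our contributions}

The proof of linear convergence in \cite{LDH} computes the Hessian of the SBAL function, integrates it to get a quadratic majorant, derives two cocoercivity inequalities, and then expands a squared distance. We replace these steps by an exact formula for the difference of two MM steps (Lemma \ref{secant}). The contraction can be read off from this formula, and Theorem \ref{linear} follows in a few lines.

The complexity bound needs a contraction factor and a bound on the initial error that are common to all subproblems. These are used without proof in \cite{LDH}. We obtain both from the orthogonality of the null space of $A$ and the range of $A^T$. The initial errors turn out to decrease with the barrier parameter. The iteration counts therefore telescope, which gives \eqref{old} and saves a logarithm (Theorem \ref{main}). No result of \cite{LDH} is used.

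The condition on the penalty parameter is explained at the start of \cite[Section 5]{LDH}: it is taken to be so small that the dual residual test of the algorithm is passed. We keep a weaker form of this hypothesis, and show by two examples that it does not follow from smallness alone. The second example also contradicts case (2) of the classification of limits in \cite[Theorem 4.5]{LDH}, which we therefore do not reprove.

\subsection{Some related works}

The SBAL function is due to Liu, Dai, Huang and Sun \cite{LDHS}. Its slack variables are given by the smoothing function of Chen and Harker \cite{CH}, also associated with Kanzow and Smale. The relations \eqref{zs} below appear in \cite{LDHS,LDH}. Zhang, Diao, Liu and Dai \cite{ZDLD} connect them with the central path and the proximal point method, and prove an $O(1/\epsilon)$ bound for a Newton method on symmetric cones. Other first-order methods for barrier subproblems are studied in \cite{LMYZ,ZCV}. Bounds of order $\ln^2(1/\epsilon)$ and $\ln(1/\epsilon)$ are known for other augmented Lagrangian methods for linear programs \cite{Yen,WS}. We know of no other proof of the two theorems considered here.

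Several of our ideas are classical. Lemma \ref{secant} is a closed form of the averaged-Hessian argument for the gradient method \cite{BP}. Lemma \ref{path} applies a standard central path estimate \cite{Wright} to perturbed data. That late subproblems of a barrier multiplier method can be cheap was shown, for Newton-type inner iterations, by R.~Polyak \cite{RP} and by Conn, Gould and Toint \cite{CGT}.

\subsection{Organization and notations}

Section 2 contains the two basic lemmas, and Section 3 recalls the method. Convergence is proved in Section 4 and the complexity in Section 5. Section 6 concludes.

We write $H=AA^T$ and $\|y\|_H=\|A^Ty\|$, where $\|\cdot\|$ is the Euclidean norm. The $i$th column of $A$ is $A_i$, and an index set as a subscript selects columns or components. The subscripts $k$ and $\ell$ count outer and inner iterations. The vector of ones is $e$, the componentwise product is $\circ$, and $\succeq$ is the semidefinite order. Constants in $O(\cdot)$ may depend on the data and on the run (its starting point and parameter choices), but not on $k$, $\ell$ or $\epsilon$.

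\section{The SBAL function and two preliminary results}

Fix $x\in\R^n$ and $\mu,\rho>0$. For $y\in\R^m$ define, componentwise,
\[
w(y)=\rho x-c+A^Ty,\qquad
z(y)=\tfrac12\big(\sqrt{w^2+4\rho\mu}+w\big),\qquad
s(y)=\tfrac12\big(\sqrt{w^2+4\rho\mu}-w\big).
\]
Then
\begin{equation}\label{zs}
z>0,\quad s>0,\quad z-s=w,\quad z\circ s=\rho\mu e,\quad A^Ty+s-c=z-\rho x .
\end{equation}
The SBAL function is
\[
F(y)=-\rho b^Ty+\sum_{i=1}^n\psi(w_i)-\tfrac12\rho^2\|x\|^2,\qquad
\psi(w_i)=\tfrac12z_i^2-\rho\mu\ln s_i .
\]
Since $\rho\mu/s_i=z_i$, we have $d\psi=z_i(dz_i-ds_i)=z_i\,dw_i$. The gradient of $F$ and the MM step of \cite{LDH} are thus
\[
g(y)=Az(y)-\rho b,\qquad M(y)=y-H^{-1}g(y).
\]

Our first lemma compares the steps taken from two points.

\begin{lem}\label{secant}
Let $z,s$ and $z',s'$ be the values at $y$ and $y'$. Then
\begin{equation}\label{sec}
g(y)-g(y')=ADA^T(y-y'),\qquad
D=D(y,y')=\operatorname{diag}\Big(\frac{z_i+z_i'}{z_i+z_i'+s_i+s_i'}\Big).
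\end{equation}
If $ADA^T\succeq\theta H$, then $\|M(y)-M(y')\|_H\le(1-\theta)\|y-y'\|_H$. In particular, this always holds with $\theta=0$.
\end{lem}

\begin{proof}
From $z_is_i=z_i's_i'$ we get $(z_i-z_i')(s_i+s_i')=(s_i'-s_i)(z_i+z_i')$. Adding $(z_i-z_i')(z_i+z_i')$ to both sides gives $z-z'=D(w(y)-w(y'))=DA^T(y-y')$, which proves \eqref{sec}. Hence
\[
H^{1/2}\big(M(y)-M(y')\big)=\big(I-H^{-1/2}ADA^TH^{-1/2}\big)H^{1/2}(y-y').
\]
As $0<D_{ii}<1$, the symmetric matrix in parentheses has its eigenvalues in $(0,1-\theta]$.
\end{proof}

The following regularity condition is \cite[Assumption 5.3]{LDH}.

\begin{ass}\label{reg}
Problems \eqref{D} and \eqref{P} have solutions $y^*$ and $x^*$ with the following property. If $s^*=c-A^Ty^*$, $\I=\{i:x_i^*>0\}$ and $\J$ is the complement of $\I$, then $A_\I$ is square and nonsingular, and $s^*_\J>0$.
\end{ass}

Note that $x^*_\J=0$ and $s^*_\I=0$. The point of the second lemma is that its bound on $x$ does not involve the dual residual.

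\begin{lem}\label{path}
Under Assumption \ref{reg} there are $r,C>0$, depending only on $A,b,c$, such that the following holds. If $x,s>0$, $x\circ s=\mu e$, $\|Ax-b\|\le r$ and $\|A^Ty+s-c\|\le r$, then
\[
\|x-x^*\|\le C\big(\mu+\|Ax-b\|\big),\qquad
\|y-y^*\|\le C\big(\mu+\|A^Ty+s-c\|\big).
\]
\end{lem}

\begin{proof}
Put $b'=Ax$ and $c'=A^Ty+s$. The basic solution for these data is
\[
x'_\I=A_\I^{-1}b',\qquad x'_\J=0,\qquad s'=c'-A^TA_\I^{-T}c'_\I ,
\]
and $s'_\I=0$. It depends linearly on $(b',c')$ and equals $(x^*,s^*)$ at $(b,c)$. So we can fix $r,\sigma>0$ such that the hypotheses imply $x'_\I\ge\sigma e$ and $s'_\J\ge\sigma e$. Since $A(x-x')=0$ and $s-s'$ is in the range of $A^T$,
\[
0=(x-x')^T(s-s')=n\mu-x_\J^Ts'_\J-s_\I^Tx'_\I .
\]
Thus $\|x_\J\|_1+\|s_\I\|_1\le n\mu/\sigma$. The two bounds now follow from
\[
A_\I(x-x^*)_\I=(b'-b)-A_\J x_\J,\qquad
A_\I^T(y-y^*)=(c'-c)_\I-s_\I .\qedhere
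\]
\end{proof}

\section{The primal-dual majorization-minimization method}

In our notation, \cite[Algorithm 3.3]{LDH} reads as follows.

\begin{alg}\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Choose $y_0\in\R^m$, $x_0\in\R^n$, $\mu_0,\rho_0,\delta,\epsilon>0$ and $\gamma\in(0,1)$. Put $k=0$.
\item[Step 1.] Put $x=x_k$, $\mu=\mu_k$, $\rho=\rho_k$ and $y=y_k$.

(a) Repeat $y\leftarrow M(y)$, at least once, until the \emph{primal test} $\|g(y)\|\le\mu$ is passed.

(b) If the \emph{dual test} $\|A^Ty+s(y)-c\|\le\max\{\rho,\mu\}$ fails, replace $\rho$ by a value in $(0,\rho]$ and return to (a).
\item[Step 2.] Put $y_{k+1}=y$, $s_{k+1}=s(y)$ and $x_{k+1}=z(y)/\rho$.
\item[Step 3.] Stop if $\mu_k<\epsilon$. Otherwise choose $\mu_{k+1}\in(0,\gamma\mu_k]$, put $\rho_{k+1}=\min\{\rho,\delta/\|x_{k+1}\|_\infty\}$, increase $k$ by one and go to Step 1.
\end{description}
\end{alg}

In \cite{LDH} the new value in (b) is at least $\rho/2$ in the statement of the algorithm and at most $\rho/2$ in the analysis. Our formulation allows either reduction.

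The tolerance $\epsilon$ only decides when to stop. We therefore fix a run with the stopping rule removed, and later cut it at the first index $K$ with $\mu_K<\epsilon$. The complexity analysis in \cite[Section 5]{LDH} assumes that the dual test is passed, and its proof keeps $\rho_k=\rho_0$ throughout. We need less.

\begin{ass}\label{test}
The dual test fails at most finitely many times during the run.
\end{ass}

Nothing is assumed about the reductions of $\rho$ in Step 3 or about boundedness of the iterates.

\section{Global convergence}

We begin with the MM steps. The next theorem is \cite[Theorem 5.5]{LDH}, together with the existence of the minimizer.

\begin{thm}\label{linear}
Let Assumption \ref{reg} hold, and fix $x\in\R^n$ and $\mu,\rho>0$. Then $F$ has a unique minimizer $\bar y$. For every $\hat y_0$ there is $\tau\in(0,1)$ such that the iterates $\hat y_{\ell+1}=M(\hat y_\ell)$ satisfy
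\begin{equation}\label{rate}
\|\hat y_\ell-\bar y\|_H^2\le\tau^\ell\|\hat y_0-\bar y\|_H^2,\qquad \ell\ge0 .
\end{equation}
\end{thm}

\begin{proof}
Put $\xi_\J=te$ and $\xi_\I=x^*_\I-tA_\I^{-1}A_\J e$. For small $t>0$ we have $\xi>0$ and $A\xi=b$. Up to a constant, $F$ is then $\sum_i(\psi(w_i)-\rho\xi_iw_i)$. The derivative $\psi'(w_i)=z_i$ increases strictly from $0$ to $\infty$, so each term is strictly convex and coercive in $w_i$. Since $A^T$ is injective, $F$ has a unique minimizer $\bar y$, and $M(\bar y)=\bar y$.

By Lemma \ref{secant} with $\theta=0$, the iterates stay in the ball
\[
U=\{y:\|y-\bar y\|_H\le\|\hat y_0-\bar y\|_H\}.
\]
On this compact set the diagonal entries of $D(y,\bar y)$ have a minimum $\theta\in(0,1)$. Lemma \ref{secant} now gives \eqref{rate} with $\tau=(1-\theta)^2$.
\end{proof}

We turn to the outer iterates. From now on, ``$\rho_0$ sufficiently small'' means $\rho_0\le r$, with $r$ from Lemma \ref{path}.

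\begin{thm}\label{outer}
Let Assumptions \ref{reg} and \ref{test} hold, and let $\rho_0\le r$. Then Step 1 always terminates, $\inf_k\rho_k>0$, and
\[
\|x_k-x^*\|=O(\mu_{k-1}),\qquad \|y_k-y^*\|=O(\mu_{k-2}).
\]
\end{thm}

\begin{proof}
Each execution of Step 1(a) is finite by Theorem \ref{linear}, so Step 1 is finite by Assumption \ref{test}. For large $k$ the dual test does not fail, and Step 1 uses only $\rho=\rho_k$. Put $\eta_k=\mu_k/\rho_k$. By \eqref{zs} and the two tests,
\begin{gather}
x_{k+1}\circ s_{k+1}=\mu_ke,\qquad \|Ax_{k+1}-b\|\le\eta_k,\label{pr}\\
\|A^Ty_{k+1}+s_{k+1}-c\|=\rho_k\|x_{k+1}-x_k\|\le\max\{\rho_k,\mu_k\}.\label{du}
\end{gather}
Step 3 ensures $\|x_k\|_\infty\le\delta/\rho_k$. With \eqref{du} this gives
$\delta/\rho_{k+1}=\max\{\delta/\rho_k,\|x_{k+1}\|_\infty\}\le\delta/\rho_k+1+\eta_k$.
Multiplying by $\mu_{k+1}/\delta\le\gamma\mu_k/\delta$, we obtain
\[
\eta_{k+1}\le\gamma(1+\mu_k/\delta)\eta_k+\gamma\mu_k/\delta .
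\]
Since $\gamma<1$ and $\mu_k\to0$, it follows that $\eta_k\to0$.

As $\rho_k\le r$, Lemma \ref{path} applies to \eqref{pr}--\eqref{du} for large $k$ and gives $\|x_{k+1}-x^*\|\le C(\mu_k+\eta_k)$. So $\{x_k\}$ is bounded, and Step 3 keeps $\rho_k$ bounded away from zero. Hence $\eta_k=O(\mu_k)$ and $\|x_{k+1}-x^*\|=O(\mu_k)$. The residual in \eqref{du} is then $O(\mu_{k-1})$, and Lemma \ref{path} gives $\|y_{k+1}-y^*\|=O(\mu_{k-1})$.
\end{proof}

\section{Convergence rates and the complexity}

Let $y_k^*$ be the minimizer of $F$ for $(x,\mu,\rho)=(x_k,\mu_k,\rho_k)$, and let
\[
\theta_*=\tfrac12\lambda_{\min}\big(H^{-1/2}A_\I A_\I^TH^{-1/2}\big)\in(0,\tfrac12].
\]
We show that all late subproblems start close to their minimizers and share one contraction factor.

\begin{lem}\label{warm}
Under the hypotheses of Theorem \ref{outer}, there are $k_0\ge2$ and $C_1\ge1$ such that, for $k\ge k_0$, the dual test does not fail and the MM iterates from $\hat y_0=y_k$ satisfy \eqref{rate} with $\bar y=y_k^*$ and $\tau=(1-\theta_*)^2$. Moreover,
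\begin{equation}\label{res}
\|g(\hat y_\ell)\|\le C_1\mu_{k-2}(1-\theta_*)^\ell,\qquad \ell\ge0 .
\end{equation}
\end{lem}

\begin{proof}
Put $\xi_k=z(y_k^*)/\rho_k$ and $s=s(y_k^*)$. By $g(y_k^*)=0$ and \eqref{zs},
\[
A\xi_k=b,\qquad \xi_k\circ s=\mu_ke,\qquad A^Ty_k^*+s-c=\rho_k(\xi_k-x_k).
\]
Since $A(\xi_k-x^*)=0$,
\[
\rho_k(\xi_k-x^*)^T(\xi_k-x_k)=(\xi_k-x^*)^T(s-s^*)=n\mu_k-\xi_k^Ts^*-s^Tx^*\le n\mu_k .
\]
Thus $\|\xi_k-x^*\|^2\le\|\xi_k-x^*\|\,\|x_k-x^*\|+n\mu_k/\rho_k$, and $\xi_k\to x^*$ by Theorem \ref{outer}. So Lemma \ref{path} applies to $(\xi_k,y_k^*,s)$ for large $k$. It gives first $\|\xi_k-x^*\|=O(\mu_k)$ and then $\|y_k^*-y^*\|=O(\mu_{k-1})$. Consequently $\|y_k-y_k^*\|_H=O(\mu_{k-2})$.

The ball $U$ in the proof of Theorem \ref{linear}, taken for the $k$th subproblem, therefore shrinks to $y^*$ as $k\to\infty$. Since $\inf_k\rho_k>0$ and $x_k\to x^*$, for large $k$ we have
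\[
z_i(y)-s_i(y)=\rho_k(x_k)_i+A_i^T(y-y^*)>0\qquad(y\in U,\ i\in\I).
\]
Hence, for $y\in U$, the matrix $D=D(y,y_k^*)$ has $D_{ii}>\frac12$ for $i\in\I$, and $ADA^T\succeq\frac12A_\I A_\I^T\succeq\theta_*H$. Lemma \ref{secant} gives the stated rate. Finally, \eqref{sec} gives $\|g(\hat y_\ell)\|\le\|A\|\,\|\hat y_\ell-y_k^*\|_H$, which proves \eqref{res}.
\end{proof}

Let $N_k$ be the number of MM steps in outer iteration $k$, and put
\[
\TM=\max_{0\le k\le K}N_k,\qquad \TP=\sum_{k=0}^KN_k .
\]
Step 3 allows $\mu_K$ to be arbitrarily far below $\epsilon$. As in the proof of \cite[Theorem 5.6]{LDH}, the last subproblem is therefore counted until $\|g\|\le\epsilon$.

\begin{thm}\label{main}
Let Assumptions \ref{reg} and \ref{test} hold, and let $\rho_0\le r$. Then, as $\epsilon\to0$,
\[
\TM\le\TP=O\Big(\ln\frac1\epsilon\Big).
\]
If also $\inf_k\mu_{k+1}/\mu_k>0$, as when $\mu_{k+1}=\gamma\mu_k$, then $\TM=O(1)$. In that case both bounds hold even if the last subproblem is counted in full.
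\end{thm}

\begin{proof}
The iterations $k<k_0$ take finitely many steps, independently of $\epsilon$. Let $\epsilon$ be so small that $K\ge k_0$. From $\epsilon\le\mu_{K-1}\le\gamma^{K-1}\mu_0$ we get $K=O(\ln(1/\epsilon))$. Put $t_k=\mu_k$ for $k<K$, and $t_K=\epsilon$. By \eqref{res} and $\ln(1-\theta_*)\le-\theta_*$,
\begin{equation}\label{count}
N_k\le1+\frac{\ln C_1}{\theta_*}+\frac1{\theta_*}\ln\frac{t_{k-2}}{t_k},\qquad k_0\le k\le K .
\end{equation}
The terms $\ln(t_{k-2}/t_k)$ telescope, and their sum is at most $2\ln(\mu_0/\epsilon)$. This proves the first claim. If $\inf_k\mu_{k+1}/\mu_k>0$, use \eqref{count} with $t_K=\mu_K$. Its right-hand side is then bounded, and the other claims follow.
\end{proof}

Theorem \ref{main} implies \eqref{old} whenever $\beta_A$ is defined, that is, for $\kappa_A>1$. In fact $\TP=o(\ln^2(1/\epsilon))$, so the second bound in \eqref{old} holds with implied constant $1$ for all small $\epsilon$. The same is true of the first bound when $\inf_k\mu_{k+1}/\mu_k>0$.

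In \cite{LDH} the factor $\beta_A$ comes from taking $\tau=(\kappa_A-1)/(\kappa_A+1)$ in \eqref{rate}. We have not used this value, and it is not valid in general. For $AA^T=I$ it would give convergence in one step from every point, whereas the proof of Lemma \ref{secant} shows that $M$ is injective.

The proofs are now complete. The two examples below only show that the hypothesis on the dual test, taken over from \cite{LDH}, cannot be omitted. Both satisfy Assumption \ref{reg} and allow $\rho_0$ to be arbitrarily small.

\begin{example}[Step 1 need not terminate]
Let $A=(1,1)$, $b=4$ and $c=(0,1)^T$. Take $y_0=-3$, $x_0=0$, $\delta=1$, $\mu_k=4^{-k}$ and $\rho_0=4^{-p}$ for an integer $p\ge1$. Suppose that Step 1(b) leaves $\rho$ unchanged, as the rule printed in \cite{LDH} permits.

An MM step raises $y$ by less than $2\rho_0$, so $y\le-2.5$ during the first $p$ steps. By induction, each iteration $k<p$ takes one step and keeps $\rho=\rho_0$: after that step $s\ge2e$, so $0<z/\rho\le e/2$, and both tests are passed. At $k=p$ the primal test requires $e^Tz/\rho\ge3$, while the dual test requires $e^Tz/\rho\le1+\sqrt2$. So Step 1 never ends.
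\end{example}

\begin{example}[With halving, the limit need not be optimal]
Let $A=(0.1,-1)$, $b=-1$ and $c=(0,2)^T$, so that \eqref{D} minimizes $y$ over $[-2,0]$. Take $y_0=20$, $x_0=0$, $\mu_k=2^{-k}$ and any $\rho_0\le0.01$, and halve $\rho$ in Step 1(b). Write $v=y/10$, $\mu=\mu_k$ and $x_k=(p,q)^T$. We claim that every outer iteration starts with
\[
1.8\mu\le v\le2\mu,\qquad 0\le\rho p\le4\mu,\qquad 0\le q\le1,\qquad \rho\le0.01\mu .
\]
This holds for $k=0$. Assume it for $k$. As long as $0.9\mu\le v\le2\mu$, relations \eqref{zs} give, for the components of $z$ and $s$,
\[
z_1\ge v,\qquad s_1\le2\rho,\qquad z_1=\rho p+v+s_1\le6.02\mu,\qquad s_2\ge1,\qquad z_2\le\rho .
\]
Hence $g=0.1z_1-z_2+\rho$ lies in $[0.09\mu,0.7\mu]$. The primal test is passed, and each step lowers $v$ by $g/10.1\in[0.008\mu,0.07\mu]$. The dual residual $(v+s_1,z_2-\rho q)$ has norm in $[v,v+0.03\mu]$, so the dual test fails for $v>\mu$ and is passed for $v\le0.97\mu$.

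Thus Step 1 ends with $0.9\mu\le v\le\mu$, after at least two halvings. At that point $z_1\le\rho p+\mu\le2\mu$ and $z_2\le\rho$, which gives the claim for $k+1$. So $\rho_k\to0$ and $y_k\to0$. The limit is neither optimal nor a Fritz John point of \eqref{D}, contrary to \cite[Theorem 4.5(2)]{LDH}.
\end{example}

\section{Conclusion}

The linear convergence and the complexity of the method of Liu, Dai and Huang both come from the relation $z\circ s=\rho\mu e$. Within a subproblem, it makes the difference of two MM steps an explicit contraction. Across subproblems, it places the iterates on central paths of nearby linear programs, so that each late subproblem starts close to its minimizer. Under the original hypotheses, the total number of steps is $O(\ln(1/\epsilon))$. This is a bound for a fixed instance as $\epsilon\to0$, and it does not assert polynomial running time.

\begin{thebibliography}{99}\small
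\bibitem{CH} B. Chen and P. T. Harker, A non-interior-point continuation method for linear complementarity problems, SIAM J. Matrix Anal. Appl. 14 (1993), 1168--1190.
\bibitem{CGT} A. R. Conn, N. Gould and Ph. L. Toint, On the number of inner iterations per outer iteration of a globally convergent algorithm for optimization with general nonlinear inequality constraints and simple bounds, Report RAL-92-068, Rutherford Appleton Laboratory, 1992.
\bibitem{LMYZ} T. Lin, S. Ma, Y. Ye and S. Zhang, An ADMM-based interior-point method for large-scale linear programming, arXiv:1805.12344.
\bibitem{LDH} X.-W. Liu, Y.-H. Dai and Y.-K. Huang, A primal-dual majorization-minimization method for large-scale linear programs, preprint, arXiv and Optimization Online, August 2022.
\bibitem{LDHS} X.-W. Liu, Y.-H. Dai, Y.-K. Huang and J. Sun, A novel augmented Lagrangian method of multipliers for optimization with general inequality constraints, arXiv:2106.15044.
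\bibitem{BP} B. T. Polyak, Introduction to Optimization, Optimization Software, New York, 1987.
\bibitem{RP} R. Polyak, Modified barrier functions (theory and methods), Math. Program. 54 (1992), 177--222.
\bibitem{WS} S. Wang and N. Shroff, A new alternating direction method for linear programming, Advances in Neural Information Processing Systems 30, 2017.
\bibitem{Wright} S. J. Wright, Primal-Dual Interior-Point Methods, SIAM, Philadelphia, 1997.
\bibitem{Yen} I. E.-H. Yen, K. Zhong, C.-J. Hsieh, P. Ravikumar and I. S. Dhillon, Sparse linear programming via primal and dual augmented coordinate descent, Advances in Neural Information Processing Systems 28, 2015.
\bibitem{ZDLD} R.-J. Zhang, R. Diao, X.-W. Liu and Y.-H. Dai, A Newton augmented Lagrangian method for symmetric cone programming with complexity analysis, arXiv:2506.04802.
\bibitem{ZCV} Y. Zhou, S. Cipolla and P. T. Vuong, A barrier primal dual hybrid gradient method for solving linear programming problems, arXiv:2608.26667.
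\end{thebibliography}

\end{document}
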